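# On the Entropy of Optimal AdaBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The example weights of AdaBoost often look random, and Breiman conjectured that the algorithm is a random forest in disguise. Belanich and Ortiz studied the invariant measures of the weight update of Optimal AdaBoost. We ask how much randomness such a measure can carry, and answer to leading order. On $m$ training examples, every invariant measure has Kolmogorov–Sinai entropy at most $\frac12\ln(m/2)$ per round, however many weak hypotheses there are and whether or not ties occur. Conversely, for every large $m$ we construct a dataset and an ergodic measure, supported away from ties, under which the selected hypotheses have entropy rate at least $\frac12\ln m-2\ln\ln m-O(1)$. Thus, in a steady state, Optimal AdaBoost can effectively choose among about $\sqrt m$ hypotheses per round, and no more. The same rate governs the number of runs that stay away from ties. Runs that approach ties can multiply by a factor $2^{\Omega(m)}$ per round.

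> *"Conjecture: Adaboost is a random forest"*
>
> Leo Breiman (2001), section heading

## 1 Introduction

Bagging draws a new bootstrap sample in every round, and so uses on the order of $m$ fresh random bits per weak hypothesis. AdaBoost uses none. Breiman (2001) nevertheless suggested that its weights behave like draws from an invariant distribution. Entropy measures how far a deterministic system can imitate a random source, which leads to our question.

*How large can the entropy of Optimal AdaBoost be on $m$ examples?*

### 1.1 A brief introduction to AdaBoost's dynamics

AdaBoost (Freund and Schapire 1997) maintains a probability distribution on the training examples. Each round selects a weak hypothesis and rescales the distribution so that the mistakes of that hypothesis have weight $1/2$. *Optimal* AdaBoost always selects a hypothesis of least weighted error. Once the dataset is fixed, this is a piecewise smooth map of the simplex (Rudin, Daubechies and Schapire 2004).

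### 1.2 AdaBoost's weights look "random"

Rudin et al. (2004) found stable cycles in small examples and numerical signs of chaos in larger ones. Belanich and Ortiz (2012) gave conditions for an invariant measure to exist and used it to study time averages. Wang (2026) showed that the weights need not approach a cycle. None of these works estimates the entropy of the map, and we know of no published positive lower bound. The obvious upper bound for the hypothesis sequence is the logarithm of the number of hypotheses, which can be of order $m$.

One hint appears in Belanich and Ortiz's appendix on identity matrices. They picture the reachable weights as pieces of hyperplanes that are cut again in every round, and guess that the number of pieces grows by a factor of at most $m-1$. Suppose that pieces are labeled by hypothesis sequences. Our results then show that the largest growth rate is $m^{1/2+o(1)}$ away from ties, and exponential in $m$ otherwise.

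### 1.3 Our contributions

Let $h^*(m)$ be the supremum of the entropies of all invariant measures of Optimal AdaBoost, over all learning problems with $m$ examples. Our main result (Theorem 3) is

$$\tfrac12\ln m-2\ln\ln m-O(1)\;\le\;h^*(m)\;\le\;\tfrac12\ln(m/2).$$

The upper bound holds because, in logarithmic coordinates, one round expands at most one direction, by a factor of at most $\sqrt{m/2}$. The same argument shows that a steady state using $n$ hypotheses has entropy at most $\frac12\ln n$, half the obvious bound.

For the lower bound, nearly every round must expand a new direction by nearly that factor. We arrange this by making AdaBoost multiply its log-weights by a Hadamard-type matrix. The weak learner then folds the result back into a bounded region, and its choices record the digits that the folding removes.

### 1.4 Overview

Section 2 fixes notation, and Section 3 computes the expansion of one round. Section 4 proves both bounds and discusses ties. Section 5 gives closing remarks. Appendix A discusses related work, and Appendix B constructs the runs that approach ties.

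## 2 Technical preliminaries, background, and notation

Let $\Delta_m$ be the simplex of distributions on $[m]=\{1,\dots,m\}$, and let $\Delta_m^\circ$ be its relative interior. We identify a weak hypothesis with the set $S\subset[m]$ of examples it misclassifies. Its weighted error is $w(S)=\sum_{i\in S}w(i)$. Its sign vector $\sigma_S$ equals $-1$ on $S$ and $+1$ elsewhere. We write $\mathcal M$ for the family of available mistake sets, and adopt the two standing conditions of Belanich and Ortiz.

**Condition 1 (Natural Class).** $\mathcal M$ is nonempty, is closed under complementation, and does not contain $\emptyset$.

**Condition 2 (Weak Learning).** For some $\gamma>0$, every $w\in\Delta_m$ satisfies $\min_{S\in\mathcal M}w(S)\le\frac12-\gamma$.

Every family satisfying Condition 1 comes from decision stumps, constants included. Label the examples of one member of $\mathcal M$ by $y_i=-1$ and the others by $y_i=+1$. Then give example $i$ the binary features $(y_i\sigma_S(i))_{S\in\mathcal M}$.

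**Definition 1 (The Update).** For $0<w(S)<1$, let

$$\mathcal T_S(w)(i)=\begin{cases}\dfrac{w(i)}{2w(S)},& i\in S,\\[2ex] \dfrac{w(i)}{2(1-w(S))},& i\notin S.\end{cases}$$

Let $S^w$ minimize $w(S)$ over $\mathcal M$, with ties broken by a fixed order. The Optimal-AdaBoost update is $\mathcal A(w)=\mathcal T_{S^w}(w)$, with $\mathcal A(w)=w$ if $w(S^w)=0$. A *run* is a sequence $w_{t+1}=\mathcal A(w_t)$ with $w_1\in\Delta_m^\circ$. Its *hypothesis sequence* is $(S^{w_t})$. The *gap* at $w$ is $\min_{S\ne S^w}w(S)-w(S^w)$, a continuous function of $w$.

**Definition 2 (Entropy).** Let a map $f$ preserve a probability measure $\mu$, and let $H$ denote Shannon entropy under $\mu$, in nats. For a finite measurable partition $\zeta$, put

$$h_\mu(f,\zeta)=\lim_{T\to\infty}\frac1T H\Big(\bigvee_{t=0}^{T-1}f^{-t}\zeta\Big),\qquad h_\mu(f)=\sup_\zeta h_\mu(f,\zeta).$$

If $\mathcal P$ partitions $\Delta_m$ according to $S^w$, then $h_\mu(\mathcal A,\mathcal P)$ is the entropy rate of the hypothesis sequence. We define $h^*(m)$ as the supremum of $h_\mu(\mathcal A)$ over all $\mathcal M$ satisfying Conditions 1 and 2, all tie-breaking orders, and all invariant Borel probability measures $\mu$.

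We use the following standard facts (Walters 1982).

1. The entropy $h_\mu(f)$ is affine in $\mu$, and $h_\mu(f^\ell)=\ell\,h_\mu(f)$.
2. If finite partitions $\zeta_n$ increase and generate the $\sigma$-algebra, then $h_\mu(f,\zeta_n)\to h_\mu(f)$.
3. (Variational principle.) For a continuous map of a compact metric space, the topological entropy equals $\sup_\mu h_\mu(f)$. In particular, this supremum bounds the exponential growth rate of $(T,\delta)$-separated sets for every $\delta>0$.
4. Every subshift on a finite alphabet has an ergodic measure whose entropy is the exponential growth rate of its number of words.

## 3 Optimal AdaBoost in logarithmic coordinates

Fix any inner product on $\mathbb R^m$, with norm $|\cdot|$ and dual norm $|g|_*=\max_{|v|\le1}g\cdot v$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement $V$ of the constant vectors. Then $w\mapsto\theta=\Pi\ln w$ is a diffeomorphism from $\Delta_m^\circ$ onto $V$. It turns $\mathcal T_S$ into

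$$\Phi_S(\theta)=\theta-\alpha_S(\theta)\,\Pi\sigma_S,\qquad \alpha_S(\theta)=\frac12\ln\frac{\sum_{i\notin S}e^{\theta_i}}{\sum_{i\in S}e^{\theta_i}}.$$

The first and second derivatives of $\alpha_S$ are bounded on all of $\mathbb R^m$.

For a linear map $L$ with singular values $s_i$, put

$$\Lambda(L)=\prod_i\max(1,s_i)=\max_{j\ge0}\|\wedge^jL\|.$$

The second expression shows that $\Lambda$ is submultiplicative.

**Lemma 1 (One Round Expands at Most One Direction).** Let $S$ be a nonempty proper subset of $[m]$, let $w\in\Delta_m^\circ$, and put $g(i)=\sigma_S(i)\,\mathcal T_S(w)(i)$. Then $\Lambda(D\Phi_S(\theta))\le|\sigma_S|\,|g|_*$ at $\theta=\Pi\ln w$.

*Proof.* The partial derivatives of $\alpha_S$ are the $g(i)$. So $D\Phi_S$ is the restriction to $V$ of $\Pi P$, where $Pv=v-(g\cdot v)\sigma_S$. Since $g\cdot\sigma_S=1$, we have $P\sigma_S=0$.

Choose a plane containing $\sigma_S$ and the vector that represents $g$ in our inner product. The map $P$ preserves this plane and is the identity on its orthogonal complement. Its squared Hilbert–Schmidt norm is $m-2+|\sigma_S|^2|g|_*^2$. Its singular values are therefore $0$, then $1$ repeated $m-2$ times, and $|\sigma_S||g|_*\ge1$. Restriction and orthogonal projection do not increase $\Lambda$. ∎

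## 4 The entropy of Optimal AdaBoost

### 4.1 An upper bound for every invariant measure

Ruelle's inequality (1978) bounds entropy by expansion for smooth maps of compact manifolds. Our map is discontinuous and $V$ is not compact, so we give the argument in full.

**Lemma 2.** Let $f$ preserve $\mu$, let $\xi$ be a countable measurable partition, and let $\zeta$ be a finite partition coarser than $\xi$. Then $h_\mu(f,\zeta)\le H(f^{-1}\xi\mid\xi)$.

*Proof.* Put $\zeta^T=\bigvee_{t<T}f^{-t}\zeta$. The chain rule and invariance give $H(\zeta^T\mid\xi)\le T\,H(f^{-1}\xi\mid\xi)$. Given $\tau>0$, form a finite partition $\xi'$ by merging all but finitely many cells of $\xi$ into one set of measure at most $\tau$. Then

$$H(\zeta^T)\le H(\xi')+H(\zeta^T\mid\xi')\le H(\xi')+H(\zeta^T\mid\xi)+\tau T\ln|\zeta|.$$

Divide by $T$, let $T\to\infty$, and let $\tau\to0$. ∎

**Proposition 1.** Let $w\mapsto S^w$ be any Borel rule assigning a nonempty proper subset of $[m]$ to each $w\in\Delta_m^\circ$. Suppose $\mathcal A(w)=\mathcal T_{S^w}(w)$ preserves a probability measure $\mu$ on $\Delta_m^\circ$. Let $J(w)=|\sigma_S||g|_*$ be the bound of Lemma 1 for $S=S^w$. Then

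$$h_\mu(\mathcal A)\le\int\ln J\,d\mu .$$

*Proof.* Work in $V$. Fix $\ell$ and put $f=\mathcal A^\ell$. Let $\mathcal P_\ell$ be the finite partition according to the first $\ell$ selected sets. Let $\xi_b$ be the partition of $V$ into dyadic cubes of side $b$. Lemma 2 and fact 2 give

$$h_\mu(f)\le\liminf_{b\to0}H(f^{-1}\xi_b\mid\xi_b)\le\liminf_{b\to0}\Big[H(\mathcal P_\ell\mid\xi_b)+H(f^{-1}\xi_b\mid\xi_b\vee\mathcal P_\ell)\Big].$$

The first term tends to $0$ by martingale convergence, because $\mathcal P_\ell$ is a finite Borel partition. This is why no assumption on ties is needed.

For the second term, take a cell of $\xi_b\vee\mathcal P_\ell$ and any point $\theta$ in it. On this cell, $f$ agrees with a composition $\Phi$ of $\ell$ maps $\Phi_S$. There are finitely many such compositions, and their second derivatives are bounded. So for all small $b$, uniformly in the cell, the image of the cell lies within distance $b$ of an ellipsoid with semi-axes $b\sqrt m\,s_i$. Here the $s_i$ are the singular values of $D\Phi(\theta)$.

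All cubes meeting this image lie in a box with sides $6b\sqrt m\max(1,s_i)$. Comparing volumes, there are at most $(6\sqrt m)^m\Lambda(D\Phi(\theta))$ of them. This holds for every $\theta$ in the cell. Lemma 1, submultiplicativity and invariance now give

$$\ell\,h_\mu(\mathcal A)=h_\mu(f)\le m\ln(6\sqrt m)+\ell\int\ln J\,d\mu .$$

Divide by $\ell$ and let $\ell\to\infty$. ∎

**Theorem 1 (Upper Bound on the Entropy).** Suppose Condition 1 holds, and let $\mu$ be any $\mathcal A$-invariant Borel probability measure on $\Delta_m$. Let $r$ be the dimension of the span of those $\sigma_S$ that are selected with positive $\mu$-probability. Then

$$h_\mu(\mathcal A)\le\frac12\int\ln\big(m\|w\|_2^2\big)\,d\mu(w)\qquad\text{and}\qquad h_\mu(\mathcal A)\le\frac12\ln\min\Big\{\frac m2,\;r\Big\}.$$

*Proof.* The update preserves the support of $w$. By affinity, we may assume that $\mu$-almost every $w$ has the same support $I$. If some $S\in\mathcal M$ misses $I$, then $\mathcal A$ is the identity almost everywhere and the entropy is $0$. Otherwise every $S\in\mathcal M$ and its complement meet $I$, and Proposition 1 applies to the examples in $I$. Discarding the other examples increases neither $m$ nor $r$, so we may assume $I=[m]$.

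For the standard inner product, $J(w)=\sqrt m\,\|\mathcal A(w)\|_2$. Invariance gives the first bound. Every coordinate of $\mathcal A(w)$ is at most $1/2$, so $J\le\sqrt{m/2}$.

Now let $W$ be the span in the statement. By John's theorem (1948), the $r$-dimensional space $W$ has a Euclidean norm with $\|v\|_\infty\le|v|\le\sqrt r\,\|v\|_\infty$. For $\tau>0$, extend it to $\mathbb R^m$ by

$$|v+v'|^2=|v|^2+\tau^{-2}\|v'\|_2^2\qquad(v\in W,\ v'\in W^\perp).$$

Since $\|g\|_1=1$, we have $|g\cdot(v+v')|\le|v|+\|v'\|_2$, and hence $|g|_*\le\sqrt{1+\tau^2}$. Thus $J\le\sqrt{r(1+\tau^2)}$ almost everywhere. Let $\tau\to0$. ∎

**Corollary 1 (Runs That Stay Away from Ties).** Suppose Condition 1 holds, and fix $\delta\in(0,1)$. The runs whose gap is always at least $\delta$ have at most $(m/2)^{T/2}e^{o(T)}$ distinct hypothesis sequences of length $T$.

*Proof.* Let $G$ be the compact set on which the gap is at least $\delta$ and the least error is at least $\delta/2$. The map $\mathcal A$ is continuous on $G$. Hence the set $K$ of points whose forward orbit stays in $G$ is compact, and $\mathcal A(K)\subset K$.

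A round gives the selected set weight $1/2$ and at most halves the weight of any other set. So each run in question lies in $K$ from round $2$ on. Points of $G$ that select different sets are at $\ell_1$-distance at least $2\delta$. Distinct hypothesis sequences therefore give separated orbits. Apply the variational principle and Theorem 1 on $K$. ∎

### 4.2 A dataset that nearly attains the bound

**Theorem 2 (Lower Bound on the Entropy).** There is an absolute constant $C$ with the following property. For every large $m$, there are a family $\mathcal M$ satisfying Conditions 1 and 2 and a compact set $K\subset\Delta_m^\circ$ with $\mathcal A(K)=K$ such that:

1. the gap is bounded below on $K$ by a positive constant;
2. for infinitely many $T$, the set $K$ contains at least $\big(\sqrt m/(C\ln^2m)\big)^T$ fixed points of $\mathcal A^T$ with distinct hypothesis sequences;
3. some ergodic measure $\mu$ on $K$ has $h_\mu(\mathcal A,\mathcal P)\ge\frac12\ln m-2\ln\ln m-\ln C$.

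We first describe the idea. Call $-\log_2w(i)$ the *depth* of example $i$, and say that a round *lifts* the examples it misclassifies. When the error is tiny, all other examples sink by about one unit. Suppose that one lifted example, the *head*, carries nearly all the error. Then the round subtracts the head's depth from the depth of every lifted example, and adds one. Hence $k$ rounds with different heads can multiply a vector of $k$ depths by a $0$–$1$ matrix.

We use a matrix that stretches every direction by at least $\sqrt k/2$. To bring the stretched vector back, we let the weak learner lift a prescribed number of these examples, and it chooses the deepest ones. Its choices reveal nearly $\frac12\ln k$ nats per coordinate.

Section 4.2.2 prescribes a large family of hypothesis sequences. Section 4.2.3 finds weights for which Optimal AdaBoost follows each of them exactly.

#### 4.2.1 Parameters and digits

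Let $\nu$ be a large integer, and put

$$k=2^\nu-1,\qquad c=6\nu,\qquad a=4c,\qquad N=13ak,\qquad R=\Big\lfloor\frac{\sqrt{k/\nu}}{800a}\Big\rfloor .$$

All estimates below are for sufficiently large $\nu$. In particular, $2^{-c}\le N^{-5}/4$.

Number the nonzero vectors of $\mathbb F_2^\nu$ by $0,\dots,k-1$, and let $B\in\{0,1\}^{k\times k}$ be the matrix of their inner products modulo $2$. If $\mathbb J$ is the all-ones matrix, then $B^2=\frac{k+1}4(I+\mathbb J)$ and $B\mathbb J=\frac{k+1}2\mathbb J$ over the reals. Hence

$$B^{-1}=\frac2{k+1}(2B-\mathbb J),\qquad\|B^{-1}\|_{2\to2}\le\frac2{\sqrt k},\qquad\|B^{-1}\|_{\infty\to\infty}\le2.\tag{1}$$

**Lemma 3 (Many Digit Vectors).** There is a set $Q\subset\{0,\dots,R-1\}^k$ with $\ln|Q|\ge k(\ln R-1)$ such that $a\|B^{-1}q\|_\infty\le1/400$ for all $q\in Q$, and the counts $n_l=\#\{j:q_j\le l\}$ do not depend on $q\in Q$.

*Proof.* Draw $q$ uniformly. The entries of $B^{-1}$ are $\pm2/(k+1)$, and its row sums are $2/(k+1)$. So each coordinate of $B^{-1}q$ has mean in $[0,R/k]$. By Hoeffding's inequality, it deviates from its mean by more than $R\sqrt{2\nu/k}$ with probability at most $2e^{-\nu}$.

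Since $2ke^{-\nu}\le\frac12$, at least half of all $q$ satisfy $\|B^{-1}q\|_\infty\le2R\sqrt{\nu/k}\le1/(400a)$. Among these, keep the most frequent of the at most $(k+1)^R$ histograms. Then $|Q|\ge\frac12R^k(k+1)^{-R}$, which suffices. ∎

#### 4.2.2 The schedule and the weak hypotheses

Rounds are indexed by $t\in\mathbb Z$. Round $t$ is *quiet* if $c\mid t$, and *active* otherwise.

There are four *timer* examples. There is also one *ordinary* example for each residue modulo $N$ that is not divisible by $c$. This makes at most $N$ examples. The *head* $i_t$ of round $t$ is timer number $(t/c)\bmod4$ if $t$ is quiet, and the ordinary example $t\bmod N$ if $t$ is active.

The active rounds are partitioned into *blocks*

$$\{o,\;o+a,\;\dots,\;o+(k-1)a\},\qquad o\in s+ak\mathbb Z,\quad 0<s<a,\quad c\nmid s.$$

We name a block by its first round $o$. The $k$ heads of a block form a *bank*, which depends only on $o\bmod N$.

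Fix a multiple $T$ of $N$. Assign to every block $o$ an arbitrary vector $q^o\in Q$, subject to $q^{o+T}=q^o$. We now specify the set $S_t$ of examples to be lifted in round $t$.

A timer is lifted exactly when it is the head. For an ordinary example, let $t_0=o+ja$, with $0\le j<k$, be a round of block $o$ in which it is the head. Divide the rounds $[t_0,t_0+N)$ into *frames*

$$[t_0+fa,\;t_0+(f+1)a),\qquad0\le f<13k.$$

The *offset* of a round is its distance from the start of its frame. Each frame has exactly one quiet round with offset in $(c,2c)$, its *early* round. It also has exactly one with offset in $(2c,3c)$, its *late* round.

Put $(y_1,y_2,y_3,y_4)=(c,\,3c,\,c+1,\,3c+1)$. The example is lifted as follows, where $1\le z\le4$ and $0\le l<k$.

| Frame | Name | The example is lifted |
|---|---|---|
| $f=0$ | read | at offset $0$, as the head |
| $f=z$ or $f=6k+4z$ | guard | at offset $y_z$ |
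| $f+j=2k+l$ | sink | not at all |
| $f+j=3k+l$ | write | at offset $0$ if $B_{jl}=1$, and otherwise in the early round |
| $f+j=4k+l$ | fold | in the early round, and also in the late round if $q^o_j\le l$ |
| any other | plain | in the early round |

The members of a bank pass through their sink, write and fold frames simultaneously. The example is lifted $13k-q^o_j$ times in $[t_0,t_0+N)$.

Only the late lifts depend on the digits. Let the *core* of round $p$ be $S_p$ without its late lifts. It depends only on $p\bmod N$.

**Definition 3 (The Weak Hypotheses).** A set belongs to $\mathcal M_p$ if it is obtained from the core of round $p$ as follows: for each bank that has $p$ as the late round of a fold frame, with index $l$, add any $n_l$ members of that bank. Let $\mathcal M$ consist of the sets in $\mathcal M_1,\dots,\mathcal M_N$ and their complements.

The banks in this definition are disjoint from one another and from the core. The family $\mathcal M$ depends neither on $T$ nor on the assigned digits, and $S_t\in\mathcal M_t$.

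Each set in $\mathcal M_p$ contains its head and at most one timer, so Condition 1 holds. For Condition 2, assign the same digit vector to all blocks. Every example then lies in at most $N/a$ of $S_1,\dots,S_N$. So under any distribution, one of these sets has weight at most $1/a$.

We next define the *nominal depth* $D_t(i)$, which the true depth will track. For a timer, it is the time since the last earlier round in which it was the head, a number in $\{1,\dots,a\}$. For the ordinary example above and $t_0<t\le t_0+N$, it is

$$D_t(i)=(t-t_0)-a\,\#\{s\in(t_0,t):i\in S_s\}-a\,q^o_j\,\mathbf 1[t\ge o+4ak].$$

**Lemma 4 (Nominal Depths).** The following hold in every round $t$.

1. The head has $D_t=a$, and every other member of $S_t$ has $D_t\ge a+c$. Every example has $D_t\le a(k+2)$, and examples in a write frame have $D_t\ge ak$.
2. In the late round of a fold frame, the lifted members of the bank are nominally deeper than its other members by at least $a$.
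3. Every $S\in\mathcal M\setminus\mathcal M_t$ contains an example that is not in a write frame and has $D_t\le a-1$.

*Proof.* Counting lifts gives the nominal depth at offset $0$ of each frame:

- $a$ in read, guard and plain frames;
- $a(1+l)$ in sink frames;
- $a(1+k)$ in write frames;
- $a(1+k-\max\{l,q^o_j\})$, which is at least $2a$, in fold frames.

Within a frame, the nominal depth grows by $1$ per round and drops by $a$ after each lift. Parts 1 and 2 follow. It also follows that, in a read, guard or plain frame, the nominal depth after the lift equals the offset, and is thus at most $a-1$.

For Part 3, note that at least three timers have $D_t\le a-1$. This handles the complements. It remains to find a suitable example in the core of round $p$ whenever $p\not\equiv t\pmod N$. If $(p-t)\bmod N=\tau\le c+1$, then the head of round $p$ has $D_t=a-\tau$. So assume otherwise.

Choose $z\in\{1,2\}$ if $p$ is active, and $z\in\{3,4\}$ if $p$ is quiet, in such a way that

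$$x=(t-p+y_z)\bmod a\;\ge\;2c.$$

This is possible because the two candidates for $y_z$ differ by $a/2$. Since $c\nmid p-y_z$, the residues

$$i=p-y_z-az,\qquad i'=p-y_z-a(6k+4z)$$

are ordinary examples. Their guard lifts put both in the core of round $p$. In round $t$, both are at offset $x$, in frames numbered $f$ and $f+6k+3z$ modulo $13k$, for some $f$.

If either frame is a read or plain frame, its lift has already occurred, and we are done. All other frames have numbers in

$$\{1,2,3,4\}\;\cup\;(k,5k)\;\cup\;\{6k+4,\,6k+8,\,6k+12,\,6k+16\}.$$

Both $f$ and $f+6k+3z$ lie in this set modulo $13k$ only if $f=z$. In that case $t-p\equiv x-y_z\pmod N$. If $x\le y_z$, then $(p-t)\bmod N\le c+1$, which we have excluded. So $x>y_z$, and $i$ has already been lifted in its guard frame. ∎

#### 4.2.3 Every schedule is an exact run

We will seek errors of the form $\epsilon_t=2^{-a-u_t}$. This leads to a linear system for the $u_t$ of the active rounds, which we invert first.

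Consider $T$-periodic real sequences $v$ on the active rounds, extended by zero to the quiet rounds. For active $t=o+ja$, define

$$(\mathbf Bv)_t=\sum_{l}B_{jl}\,v_{o+3ak+la},\qquad(\mathbf Ev)_t=v_{t+N}+\sum_{z=1}^4\big(v_{t+az+y_z}+v_{t+a(6k+4z)+y_z}\big).$$

By the schedule, $((\mathbf B+\mathbf E)v)_t$ is the sum of $v_s$ over the active rounds $s\in(t,t+N]$ that lift $i_t$.

**Lemma 5.** The operator $\mathbf B+\mathbf E$ is invertible, and $\|(\mathbf B+\mathbf E)^{-1}v\|_\infty\le37\,\|\mathbf B^{-1}v\|_\infty$.

*Proof.* Let $\|v\|_{\rm bl}$ be the largest Euclidean norm of the restriction of $v$ to a block. It dominates $\|v\|_\infty$. The operator $\mathbf B$ permutes the blocks and applies $B$ to each. So $\|\mathbf B^{-1}v\|_{\rm bl}\le2k^{-1/2}\|v\|_{\rm bl}$ by (1).

The operator $\mathbf E$ is a sum of nine translations. A translate of a block is either entirely quiet or contained in two blocks. Hence $\|\mathbf Ev\|_{\rm bl}$ is at most $9\sqrt k\,\|v\|_\infty$, and also at most $9\sqrt2\,\|v\|_{\rm bl}$.

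Thus $\mathbf L=\mathbf B^{-1}\mathbf E$ satisfies

$$\|\mathbf Lv\|_{\rm bl}\le18\|v\|_\infty,\qquad\|\mathbf Lv\|_{\rm bl}\le\tfrac12\|v\|_{\rm bl}.$$

The Neumann series for $(I+\mathbf L)^{-1}$ converges, and

$$\|(I+\mathbf L)^{-1}v\|_\infty\le\|v\|_\infty+\sum_{n\ge1}\|\mathbf L^nv\|_{\rm bl}\le37\|v\|_\infty .$$

Finally, $(\mathbf B+\mathbf E)^{-1}=(I+\mathbf L)^{-1}\mathbf B^{-1}$. ∎

**Proposition 2 (Realizing the Schedule).** For every $T$-periodic assignment of digits, Optimal AdaBoost on $\mathcal M$ has a $T$-periodic run with hypothesis sequence $(S_t)$. Along this run, all weights and all gaps are at least $2^{-N}$.

*Proof.* **Step 1: the equations.** Consider the compact box of $T$-periodic pairs $(u,\rho)$ with

$$|u_t|\le\tfrac1{10}\ \ (t\text{ active}),\qquad|u_t|\le N^{-3}\ \ (t\text{ quiet}),\qquad0\le\rho_t\le N^{-4}.$$

Put $\epsilon_t=2^{-a-u_t}$ and $\lambda_t=\log_2(1-\epsilon_t)$, so that $|\lambda_t|\le N^{-5}$. Define depths by

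$$d_{t+1}(i)=\begin{cases}1+\rho_t,&i=i_t,\\ d_t(i)+1-a-u_t,&i\in S_t\setminus\{i_t\},\\ d_t(i)+1+\lambda_t,&i\notin S_t.\end{cases}\tag{2}$$

Every example is the head at least once in every $N$ rounds. So (2) determines $T$-periodic depths that depend continuously on $(u,\rho)$. Put $w_t(i)=2^{-d_t(i)}$. We will solve, for all $t$,

$$d_t(i_t)=a+u_t+\rho_t,\tag{3}$$

$$2^{-\rho_t}=1-w_t(S_t\setminus\{i_t\})/\epsilon_t.\tag{4}$$

Sum (2) from the previous round in which $i_t$ was the head. For quiet $t$, equation (3) becomes

$$u_t=\rho_{t-a}-\rho_t+\sum_{t-a<s<t}\lambda_s.\tag{5}$$

For active $t$, write $t=t_0+N$ with $t_0=o+ja$. The head is lifted $13k-q^o_j-1$ times in $(t_0,t)$. So the equations (3) for active rounds, indexed by $t_0$, become

$$(\mathbf B+\mathbf E)\,u^{\rm act}=a\mathbf q+e.\tag{6}$$

Here $u^{\rm act}$ is the active part of $u$, and $\mathbf q_{o+ja}=q^o_j$. The remainder is

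$$e_{t_0}=\rho_{t_0}-\rho_{t}+\sum_{\substack{t_0<s<t\\ i_t\notin S_s}}\lambda_s-\sum_{\substack{t_0<s<t,\ s\text{ quiet}\\ i_t\in S_s}}u_s,$$

so $\|e\|_\infty\le N^{-2}$ throughout the box.

**Step 2: a fixed point.** Define a continuous map $(u,\rho)\mapsto(u',\rho')$ as follows. For quiet $t$, let $u'_t$ be the right side of (5), which has absolute value at most $2N^{-4}$. On the active rounds, let $u'=(\mathbf B+\mathbf E)^{-1}(a\mathbf q+e)$. By (1) and Lemmas 3 and 5, its entries have absolute value at most

$$37\Big(\frac1{400}+2N^{-2}\Big)\le\frac1{10}.$$

Finally, let

$$\rho'_t=-\log_2\Big(1-\min\big\{\tfrac12N^{-4},\;w_t(S_t\setminus\{i_t\})/\epsilon_t\big\}\Big)\in[0,N^{-4}].$$

This map sends the box into itself, so Brouwer's theorem gives a fixed point. At the fixed point, (5) and (6) hold, and hence so does (3).

**Step 3: true depths track nominal depths.** We claim that, at the fixed point,

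$$|d_t(i)-D_t(i)|\le\begin{cases}k&\text{in write frames},\\ 0.6&\text{otherwise.}\end{cases}\tag{7}$$

Between two consecutive rounds in which an example is the head, the terms $\rho_s$, $\lambda_s$ and quiet $u_s$ contribute at most $N^{-2}$ in total. This proves (7) for timers. For an ordinary example, each active lift contributes at most $1/10$ more.

Before its write frames, the example has at most four active lifts, all in guard frames. During its write frames, it has at most $k$ more. After its write frames, run (2) backward from equation (3) at round $t_0+N$, where the nominal depth is $a$. The only active terms are then $u_{t_0+N}$ and at most four guard lifts. This proves (7).

By (7) and Part 1 of Lemma 4, every member of $S_t\setminus\{i_t\}$ has depth at least $a+c-0.6$. Therefore

$$w_t(S_t\setminus\{i_t\})/\epsilon_t\le N\,2^{-c+0.7}\le\tfrac12N^{-4}.$$

So the truncation in $\rho'$ has no effect, and (4) holds. Also, all depths are at most $a(k+2)+k\le N$, so all weights are at least $2^{-N}$.

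**Step 4: the weights follow the update.** Equations (3) and (4) give $w_t(S_t)=\epsilon_t$. By (3), the first line of (2) agrees with its second line applied to the head. So (2) divides the weights in $S_t$ by $2\epsilon_t$, and all other weights by $2(1-\epsilon_t)$. The total mass $Z_t$ therefore satisfies

$$Z_{t+1}-1=\frac{Z_t-1}{2(1-\epsilon_t)}.$$

Since $Z_t$ is periodic and $2(1-\epsilon_t)>1$, we get $Z_t=1$. Thus $w_t$ is a positive distribution, and $w_{t+1}=\mathcal T_{S_t}(w_t)$.

**Step 5: the scheduled set is optimal.** If $S\in\mathcal M\setminus\mathcal M_t$, then Part 3 of Lemma 4 and (7) give $w_t(S)\ge2^{-a+0.4}$. On the other hand, $w_t(S_t)\le2^{-a+0.1}$.

If $S\in\mathcal M_t$ and $S\ne S_t$, then $S$ arises by exchanging lifted members of some banks for equally many other members of the same banks. By Part 2 of Lemma 4 and (7), each exchange replaces an example by one at least twice as heavy. In both cases, $w_t(S)-w_t(S_t)\ge2^{-N}$. ∎

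### 4.3 Putting everything together

*Proof of Theorem 2.* Given $m$, take the largest $\nu$ with $N\le m$. Then $m<3N$, so $k$ has order $m/\ln m$ and $R$ has order $\sqrt m/\ln^2m$. To obtain exactly $m$ examples, split one example into identical copies that share its weight equally. This changes no errors, gaps or selections.

There are $T(1-1/c)/k$ blocks modulo $T$. The hypothesis sequence determines the digits, because $q^o_j$ is the index of the first fold frame in which the corresponding example has a late lift. So Proposition 2 gives at least

$$|Q|^{T(1-1/c)/k}\ge\exp\big(T(1-1/c)(\ln R-1)\big)\ge(R/e^2)^T$$

periodic runs with distinct hypothesis sequences. The last step uses $\ln R\le c$.

Let $K$ be the closure of the union of these periodic orbits, over all multiples $T$ of $N$. The bounds in Proposition 2 do not depend on $T$. So $K$ is a compact subset of $\Delta_m^\circ$ on which the gap is at least $2^{-N}$. Hence $\mathcal A$ is continuous on $K$, and $\mathcal A(K)=K$. This proves Parts 1 and 2.

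The map that sends $w\in K$ to its hypothesis sequence is continuous. Its image is a subshift with growth rate at least $\ln R-2$. By fact 4, this subshift has an ergodic measure $\mu'$ with at least that entropy.

Choose $w\in K$ whose hypothesis sequence is generic for $\mu'$. Any weak limit of the empirical measures along the orbit of $w$ is invariant and projects to $\mu'$. Since $\mu'$ is ergodic, almost every ergodic component of that limit also projects to $\mu'$. Any such component proves Part 3. ∎

Theorems 1 and 2 answer our question.

**Theorem 3 (The Maximum Entropy of Optimal AdaBoost).** As $m\to\infty$,

$$\tfrac12\ln m-2\ln\ln m-O(1)\;\le\;h^*(m)\;\le\;\tfrac12\ln(m/2).$$

The same bounds hold for the supremum of the entropy rate $h_\mu(\mathcal A,\mathcal P)$ of the hypothesis sequence.

### 4.4 Some remarks about ties

Theorem 1 needs no assumption on ties, so one might hope to remove the gap assumption from Corollary 1 as well. This is impossible.

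**Theorem 4 (Runs That Approach Ties).** For every even $m\ge6$, there is a family $\mathcal M$ satisfying Conditions 1 and 2 with the following property. For every $L\ge1$, at least $2^{(m-4)L/2}$ distinct hypothesis sequences of length $3L$ arise from runs with no tie in those rounds.

The proof is in Appendix B. Since $|\mathcal M|\le2^m$, the largest possible growth factor per round for the number of all hypothesis sequences is $2^{\Theta(m)}$. By Theorem 1, no invariant measure reflects this excess.

## 5 Closing remarks

### 5.1 Discussion

Breiman's picture of AdaBoost as a random source is valid on suitable datasets, with a sharp limit. A steady state can produce $(\frac12-o(1))\ln m$ nats per round, but never the order of $m$ nats in a bootstrap sample.

The first bound of Theorem 1 shows that high entropy also requires concentrated weights. If no weight exceeds $\beta/m$, the entropy is at most $\frac12\ln\beta$, whatever the sample size. Proposition 1 does not use optimality, so these upper bounds also hold for any weak learner that is a Borel function of the current weights.

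### 5.2 Future work

Our construction is a worst case. It uses exponentially many weak hypotheses, and we do not claim that $K$ attracts a set of initial weights of positive volume. We leave three questions open.

- How large can the entropy be for a measure that describes a positive-volume set of initial weights?
- Is the bound $\frac12\ln n$ sharp in terms of the number $n$ of hypotheses?
- Can the term $2\ln\ln m$ be removed?

### 5.3 Summary of contributions

The maximum entropy of Optimal AdaBoost on $m$ examples is $\frac12\ln m-O(\ln\ln m)$. Runs that stay away from ties can multiply by a factor $m^{1/2+o(1)}$ per round and no faster. For unrestricted runs, the largest factor is $2^{\Theta(m)}$.

## Appendix A. Our work in context

### A.1 Related work on AdaBoost

The closest result is that of Wang (2026), who answered the cycling question of Rudin, Schapire and Daubechies (2012) with a computer-assisted counterexample. There, two subsystems contract toward a common cycle and take turns with an irrational frequency, so the run approaches ties. Theorem 2 gives aperiodic runs that stay a fixed distance from ties, with entropy of the largest possible order and leading constant.

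Snedeker (2022) relates low-dimensional cycles to continued fractions. Caprile, Furlanello and Merler (2002) use the entropy of the histogram of one example's weight to identify hard examples. That quantity ignores the order of the rounds and can be positive on a cycle, so it differs from the entropy studied here.

### A.2 Sources of the methods

Proposition 1 adapts Ruelle's (1978) argument. Prescribing a symbolic sequence and then solving for an orbit that follows it is in the spirit of the anti-integrable limit of Aubry and Abramovici (1990). Stretching by an integer matrix and removing integer parts is the mechanism of expanding maps of the torus. The matrix $B$ is the $0$–$1$ core of Sylvester's Hadamard matrix.

Buzzi (1997) and Kruglikov and Rypdal (2006) study how the discontinuities of piecewise affine maps can create more itineraries than expansion accounts for. Theorem 4 exhibits this effect in AdaBoost. Its proof builds on the golden-ratio cycle of Rudin et al. (2004), in the Fibonacci form given by Belanich and Ortiz. Using an example of vanishing weight to supply a slowly decaying mode is an idea that also appears in Wang (2026).

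## Appendix B. Proof of Theorem 4

Write $m=2k+4$. The notation in this appendix is independent of Section 4.2.

The examples are $\mathsf a,\mathsf b,\mathsf c,\mathsf e$ and $k$ pairs $\{(j,+),(j,-)\}$. A *transversal* $U$ contains one member of each pair, and $\bar U$ contains the other members. Let $\mathcal M$ consist of all sets $\{\mathsf a\}\cup U$, all sets $\{\mathsf b\}\cup U$, the set $\{\mathsf c\}$, and their complements. Condition 1 is clear. Condition 2 holds because $\mathcal M$ contains three disjoint sets.

Fix any transversals $U_0,\dots,U_{L-1}$, and put $U_L=U_{L-1}$. We find a run that selects, without ties,

$$\{\mathsf a\}\cup U_t,\qquad\{\mathsf b\}\cup\bar U_t,\qquad\{\mathsf c\}$$

in the three rounds of period $t$, for $0\le t<L$. There are $2^{kL}$ choices of transversals, so this proves the theorem.

**The totals.** We use unnormalized weights. A round scales the selected set until it weighs as much as its complement, and $\mathsf e$ always has weight $1$.

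Suppose the three sets above weigh $X_t$, $Y_t$ and $X_t+Y_t+1$ at the start of period $t$. At its end, they weigh

$$X_t'=X_t+2Y_t+2,\qquad Y'_t=2X_t+3Y_t+4,\qquad X'_t+Y'_t+1.$$

Hence $X_{t+1}=X'_t-\beta_t$ and $Y_{t+1}=Y'_t+\beta_t$. Here $\beta_t$ is the weight of $U_t$ minus the weight of $U_{t+1}$ at the end of the period.

For now, treat $\beta\in[-0.01,0.01]^L$ as a free parameter. Let $\varphi$ be the golden ratio, and start from $X_0=10$ and $Y_0=10\varphi+\varphi^{-1}$. The quantities $\psi_t=Y_t-\varphi X_t$ and $\psi'_t=Y'_t-\varphi X'_t$ satisfy

$$\psi'_t-\varphi^{-1}=-\varphi^{-3}(\psi_t-\varphi^{-1}),\qquad\psi_{t+1}=\psi'_t+(1+\varphi)\beta_t.$$

By induction, they stay within $0.04$ of $\varphi^{-1}$, and hence in $[0.57,0.66]$. It follows that $X'_t,X_{t+1}\ge4.2X_t$ and $1.6X_t\le Y_t\le1.7X_t$. Put

$$\ell_t=\ln\frac{X'_t/X_t}{Y'_t/Y_t}=\ln\Big(\varphi+\frac{\psi_t}{X_t}\Big)-\ln\Big(\varphi+\frac{\psi'_t}{X'_t}\Big).$$

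The mean value theorem gives $0.24\le\ell_tX_t\le0.41$. Consequently,

$$\sum_{t<s<L}\ell_s\le0.13/X_t<\ell_t.\tag{8}$$

**The pairs.** Let $\chi_t(j)\in\{\pm1\}$ be the sign of the member of pair $j$ that lies in $U_t$. Period $t$ multiplies that member by $X'_t/X_t$ and its partner by $Y'_t/Y_t$. So it adds $\chi_t(j)\ell_t$ to the logarithm $v_t(j)$ of the ratio of the weight of $(j,+)$ to that of $(j,-)$.

Give $(j,\pm)$ the initial weight $\kappa e^{\pm v_0(j)/2}$, where $\kappa=1/(100k)$ and $v_0(j)=-\sum_{s<L}\chi_s(j)\ell_s$. Then

$$v_t(j)=-\sum_{t\le s<L}\chi_s(j)\,\ell_s.$$

By (8), we have $|v_t(j)|\le1/X_t$. Also by (8), for $t<L$ the member in $U_t$ is strictly the lighter one at the start of period $t$.

In period $t$, each member grows by a factor of at most $(X_{t+1}+0.01)/X_t$. Since $X_0=10$, each member weighs at most $\kappa X_t$ at the start of period $t$. The two members of a pair therefore differ in weight by at most $\kappa$ at the start of each period.

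**Consistency.** Recompute each $\beta_t$ from these pair weights. The result has absolute value at most $k\kappa=0.01$ and depends continuously on $\beta$. By Brouwer's theorem, some $\beta$ reproduces itself.

For this $\beta$, give $\mathsf a$, $\mathsf b$ and $\mathsf c$ the initial weights that make the three totals $X_0$, $Y_0$ and $X_0+Y_0+1$. These weights are positive, because a transversal weighs at most $X_0/100$. By induction, the prescribed selections then produce exactly the totals $X_t$ and $Y_t$.

**Optimality.** In the first round of period $t$, the set $U_t$ is the unique lightest transversal. That round multiplies its members by at least $4.2$. So $\bar U_t$ is the unique lightest transversal in the second round.

Every remaining competitor contains one of $\mathsf a,\mathsf b,\mathsf c$ that the prescribed set omits. That example alone outweighs the prescribed set, as the following bounds show.

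- In the first round, the prescribed set weighs $X_t$. Both $\mathsf b$ and $\mathsf c$ weigh at least $Y_t-X_t/100>X_t$.
- In the second round, it weighs $Y_t\le1.7X_t$. The example $\mathsf a$ weighs at least $0.99X'_t>4X_t$, and $\mathsf c$ weighs more than $Y_t$.
- In the third round, it weighs $X_t+Y_t+1\le2.8X_t$. Both $\mathsf a$ and $\mathsf b$ weigh more than $4X_t$.

So each prescribed set is the unique minimizer of the weighted error. ∎
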